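# Small Models for Boolean Separation Logic: A Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the small-model property of boolean separation logic with singly-linked, doubly-linked, and nested lists, a fragment introduced by Dacík, Rogalewicz, Vojnar, and Zuleger. Their bound allows 3/2 locations for each doubly-linked-list variable, two for each variable of the other sorts, and one for nil. We show that this bound is false as stated. We prove it with 8/5 in place of 3/2, for the whole fragment under its original inductive semantics, and show that the result is optimal for all numbers of variables. The proof reduces the problem to symbolic heaps and then applies three local shortcuts to a smallest model.

## 1 Introduction

Separation logic (SL) [10] describes a heap by splitting it into disjoint parts, each specified by pointer assertions or inductive predicates. One way to automate it is to bound the size of the models that need to be considered and leave the remaining finite search to an SMT solver. The completeness of such a procedure rests on the bound.

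Dacík, Rogalewicz, Vojnar, and Zuleger [4] take this route for *boolean separation logic* (BSL). In BSL, separating conjunction, conjunction, disjunction, and guarded negation are freely combined over three list predicates. Suppose that a formula has $m_{\mathbb S}$, $m_{\mathbb N}$, and $m_{\mathbb D}$ variables for singly-linked, nested, and doubly-linked lists. Their small-model theorem [4, Theorem 2] asserts that, if satisfiable, it has a model with at most
$$1+2m_{\mathbb S}+2m_{\mathbb N}+\lfloor \tfrac32 m_{\mathbb D}\rfloor \tag{1}$$
locations. The argument classifies the indecomposable models, decomposes each model uniquely into such "chunks", shrinks the chunks, and shows that shrinking commutes with disjoint union.

We do not prove (1) in general, because it is false. A formula with five doubly-linked-list variables can require nine locations, whereas (1) allows eight. We prove the statement with the best correct constant.

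*Contributions.* For all of BSL, under the inductive semantics of [4, Fig. 1], we establish (1) with $8/5$ in place of $3/2$. The new bound is attained for all $m_{\mathbb S},m_{\mathbb N},m_{\mathbb D}$. We also recover (1) itself when the doubly-linked-list predicate does not occur or when $m_{\mathbb D}\le4$.

The proof of the upper bound consists of two lemmas and a count. The first lemma disposes of all connectives at once: heaps that agree on symbolic heaps agree on BSL. The second gives three ways to delete a few cells without changing which symbolic heaps hold. No classification of indecomposable models, unique decomposition, or global reduction is needed, and no result of [4] is used. As a consequence, we obtain a correct, unoptimised translation of BSL to SMT.

*Related work.* Bounded models for SL go back to [3], and the observation that list segments of length two suffice to [1]. The work [4] builds on the small models of [6] and the chunks of [8]. From [4] we take the logic, the idea of paying for locations by variables, the two-cell shape of a shortened nested list, and the design of the SMT encoding. The use of guarded negation to talk about lassos, on which our counterexample relies, also appears there.

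Our first lemma applies the classical notion of a precise assertion [7], which is exploited as uniqueness of footprints in [6, 9]. It follows the pattern of the test-formula method (see [5]), with symbolic heaps as the tests. A sequel to [4] on inductive definitions is announced in [2]; we have not seen it. We know of no other proof, and no earlier correction, of the bound in [4].

## 2 Preliminaries

*Partial functions.* We use $\mathrm{dom}$ and $\mathrm{img}$ for domain and image, $g|_F$ for restriction, and $\uplus$ for the union of disjoint sets or of functions with disjoint domains.

*Segments.* Let $g$ be a partial function, and suppose that $v$ occurs in the orbit $u,g(u),g^2(u),\dots$. The *$g$-segment from $u$ to $v$* is the part of this orbit strictly before the first occurrence of $v$. Its elements are distinct, and it is empty exactly when $u=v$.

## 3 Separation Logic

*Syntax.* Each variable has a sort $\mathbb S$, $\mathbb D$, or $\mathbb N$, except for nil, which may stand in any position. The *atoms* are:

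- the pure atoms $x=y$ and $x\ne y$;
- the pointers $x^{\mathbb S}\mapsto\langle \mathsf n{:}\,y\rangle$, $x^{\mathbb D}\mapsto\langle \mathsf n{:}\,y,\mathsf p{:}\,z\rangle$, and $x^{\mathbb N}\mapsto\langle \mathsf n{:}\,y,\mathsf t{:}\,z\rangle$, with $y,z$ of any sort;
- the lists $\mathsf{sls}(x^{\mathbb S},y^{\mathbb S})$, $\mathsf{dls}(x^{\mathbb D},y^{\mathbb D},x'^{\,\mathbb D},y'^{\,\mathbb D})$, and $\mathsf{nls}(x^{\mathbb N},y^{\mathbb N},z^{\mathbb S})$.

In pointers and lists, $x$ is the *root*. In lists, $y$ is the *sink* and $z$ is the *inner sink*. Formulae are built from atoms by $*$, $\land$, $\lor$, and the guarded negation $\psi_1\land\neg\psi_2$. A *symbolic heap* is a separating conjunction of atoms. The set $\mathrm{vars}(\varphi)$ consists of nil and the variables of $\varphi$.

*Memory model.* A model $(s,h)$ consists of a stack $s$, which maps finitely many variables into an infinite set of locations, and a heap $h$, which maps finitely many locations to records of locations. The location $s(\mathsf{nil})$ is always defined and never allocated. We put $\mathrm{locs}(s,h)=\mathrm{img}(s)\cup\mathrm{dom}(h)\cup\mathrm{img}(h)$, where $\mathrm{img}(h)$ is the set of field values.

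Elements of $\mathrm{dom}(h)$ are *cells*, and $\ell.\mathsf f$ is the value of field $\mathsf f$ of cell $\ell$. We speak of an $\mathbb S$-, $\mathbb D$-, or $\mathbb N$-cell when its fields are $\{\mathsf n\}$, $\{\mathsf n,\mathsf p\}$, or $\{\mathsf n,\mathsf t\}$, respectively. When $s$ is fixed, we write $x$ for $s(x)$ and $h\models\psi$ for $(s,h)\models\psi$.

*Semantics.* A pure atom holds when its (dis)equality is true and the heap is empty. A pointer holds when the heap is exactly the one cell it describes. Boolean connectives are classical, and $h\models\psi_1*\psi_2$ when $h=h_1\uplus h_2$ with $h_i\models\psi_i$. As in [4, Fig. 1], lists are defined inductively:
$$\begin{aligned}
\mathsf{sls}(x,y)&\iff x=y\ \lor\ \exists u.\ x\ne y*x\mapsto\langle\mathsf n{:}\,u\rangle*\mathsf{sls}(u,y),\\
\mathsf{dls}(x,y,x',y')&\iff (x=y*x'=y')\\
&\qquad\lor\ \exists u.\ x\ne y*x'\ne y'*x\mapsto\langle\mathsf n{:}\,u,\mathsf p{:}\,y'\rangle*\mathsf{dls}(u,y,x',x),\\
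\mathsf{nls}(x,y,z)&\iff x=y\ \lor\ \exists u,v.\ x\ne y*x\mapsto\langle\mathsf n{:}\,u,\mathsf t{:}\,v\rangle*\mathsf{sls}(u,z)*\mathsf{nls}(v,y,z).
\end{aligned}$$
Unfolding the definitions gives the following shapes.

- **(S)** The models of $\mathsf{sls}(x,y)$ are the $\mathsf n$-segments of $\mathbb S$-cells from $x$ to $y$.
- **(D)** The non-empty models of $\mathsf{dls}(x,y,x',y')$ are the $\mathsf n$-segments $\ell_1,\dots,\ell_k$ of $\mathbb D$-cells from $x$ to $y$ with $\ell_k=x'\ne y'$, $\ell_1.\mathsf p=y'$, and $\ell_{i+1}.\mathsf p=\ell_i$ for $i<k$.
- **(N)** The models of $\mathsf{nls}(x,y,z)$ consist of a $\mathsf t$-segment of $\mathbb N$-cells from $x$ to $y$ (the *spine*) and, for each spine cell $\ell$, an $\mathsf n$-segment of $\mathbb S$-cells from $\ell.\mathsf n$ to $z$ (its *inner list*). The inner lists are pairwise disjoint.

The informal description and the SMT encoding in [4] additionally keep $y'$ outside the segment in (D). We call this the *strict reading* and use it only where we say so.

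## 4 Small-Model Property

Fix a formula $\varphi$ and a stack $s$ with domain $\mathrm{vars}(\varphi)$. In Lemmas 1 and 2, all formulae are over these variables. The proofs for this section are in Appendices A and B.

*Tilings.* A *tiling* of $h$ is a symbolic heap $\alpha_1*\dots*\alpha_r$ together with a decomposition $h=h_1\uplus\dots\uplus h_r$ such that $h_i\models\alpha_i$. The non-empty $h_i$ are its *tiles*, called pointer tiles or list tiles according to their atoms. We write $h\equiv h'$ when $h$ and $h'$ satisfy the same symbolic heaps.

**Lemma 1 (Symbolic heaps suffice).** *Every model of a formula has a tiling by atoms of that formula. If $h\equiv h'$, then $h$ and $h'$ satisfy the same formulae.*

*Minimal heaps.* A heap is *minimal* if it has a tiling and no equivalent heap has fewer cells. We describe such heaps in the following terms.

- A location is *named* if it lies in $\mathrm{img}(s)$, and *anonymous* otherwise.
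- A location is *marked* if it is the value of nil or of a variable of sort $\mathbb S$ or $\mathbb N$.
- A cell is *exposed* if it is marked and all its field values are named.

For $\mathbb D$-cells, we write $u\leftrightarrow v$ if $u.\mathsf n=v$ and $v.\mathsf p=u$. Each $\mathbb D$-cell has at most one neighbour on each side. The connected components of this relation, called *chains*, are therefore paths or cycles.

**Lemma 2 (Shortcuts).** *Every minimal heap has the following properties.*

1. *If $u$ is an $\mathbb S$- or $\mathbb N$-cell and $u.\mathsf n$ is anonymous, then $u$ is marked and $u.\mathsf t$, if defined, is named.*
2. *If $\ell_0$, $\ell_1=\ell_0.\mathsf t$, and $\ell_2=\ell_1.\mathsf t$ are $\mathbb N$-cells and $\ell_1,\ell_2$ are unmarked, then $\ell_0$ is exposed.*
3. *If $u\leftrightarrow\ell\leftrightarrow v$ and at least two of $u,\ell,v$ are anonymous, then $\ell$ is named, and its chain is a path whose last cell $e$ has $e.\mathsf n=\ell$.*

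The first two properties leave at most one anonymous $\mathbb S$- or $\mathbb N$-cell per marked cell. The third leaves at most three anonymous $\mathbb D$-cells per five named ones. Accordingly, let $m_S$ be the number of variables of sort $S$ in $\varphi$, not counting nil, and define
$$\mathrm{bound}(\varphi)=1+2m_{\mathbb S}+2m_{\mathbb N}+\lfloor\tfrac85m_{\mathbb D}\rfloor .$$

**Theorem 1 (Small-model property).** *Every satisfiable BSL formula $\varphi$ has a model $(s,h)$ with $|\mathrm{locs}(s,h)|\le\mathrm{bound}(\varphi)$. If $\varphi$ contains no $\mathsf{dls}$ atom, or if $m_{\mathbb D}\le4$, it has a model within the bound (1).*

*Optimality.* The exception in Lemma 2(3), a chain that points back into itself, can be enforced by a formula. Abbreviate $\langle\mathsf n{:}\,y,\mathsf p{:}\,z\rangle$ by $\langle y,z\rangle$. The following predicates from [4] describe lists with at least two, two, and three cells:
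$$\begin{aligned}
\mathsf{sls}_{\ge2}(x,y)&\triangleq(\mathsf{sls}(x,y)*x\ne y)\land\neg\,(x\mapsto\langle\mathsf n{:}\,y\rangle),\\
\mathsf{nls}_{\ge2}(x,y,z)&\triangleq(\mathsf{nls}(x,y,z)*x\ne y)\land\neg\,(x\mapsto\langle\mathsf n{:}\,z,\mathsf t{:}\,y\rangle),\\
\mathsf{dls}_{\ge3}(x,y,x',y')&\triangleq(\mathsf{dls}(x,y,x',y')*x\ne y*x\ne x')\land\neg\,(x\mapsto\langle x',y'\rangle*x'\mapsto\langle y,x\rangle).
\end{aligned}$$
For five variables $a,b,c,d,w$ of sort $\mathbb D$, let
$$\begin{aligned}
\lambda\triangleq{}&\bigl(\mathsf{dls}(a,c,b,\mathsf{nil})*w\ne a*w\ne b\bigr)\\
&\land\neg\Bigl(\bigl(a\mapsto\langle w,\mathsf{nil}\rangle*\mathsf{dls}(w,c,b,a)\bigr)\lor\bigl(\mathsf{dls}(a,b,w,\mathsf{nil})*b\mapsto\langle c,w\rangle\bigr)\Bigr),\\
\chi\triangleq{}&\bigl(\lambda*\mathsf{dls}_{\ge3}(c,w,d,b)\bigr)\land\neg\,\mathsf{dls}(a,w,d,\mathsf{nil}).
\end{aligned}$$
The formula $\lambda$ describes a list in which $w$ is not among the first two or the last two cells. The last negation in $\chi$ forces $w$ to lie in that list. The intended model is
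$$a\leftrightarrow\circ\leftrightarrow w\leftrightarrow\circ\leftrightarrow b\leftrightarrow c\leftrightarrow\circ\leftrightarrow d,\qquad a.\mathsf p=\mathsf{nil},\quad d.\mathsf n=w,\tag{2}$$
where the circles are three anonymous cells.

**Theorem 2 (Optimality).** *The formula $\chi$ is satisfiable, and each of its models has at least eight cells, hence at least nine locations. More generally, for all $m_{\mathbb S},m_{\mathbb N},m_{\mathbb D}$, some satisfiable formula $\varphi$ with these numbers of variables has no model with fewer than $\mathrm{bound}(\varphi)$ locations.*

Since (1) evaluates to eight for $\chi$, this refutes [4, Theorem 2]. The step that fails is the reduction theorem [4, Theorem 1]. Applied to (2), the reduction shortens the first five cells to $a\leftrightarrow\circ\leftrightarrow b$. This deallocates $w$ and makes $\mathsf{dls}(a,w,d,\mathsf{nil})$ true.

The counterexample also works under the strict reading. For that reading, Appendix A proves the upper bound with $5/3$ in place of $8/5$; we do not claim that $5/3$ is optimal.

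## 5 Translation-Based Decision Procedure

The translation of [4] provides only eight locations for $\chi$, so its correctness statement [4, Theorem 3] also needs repair. This concerns the published translation; we make no claim about its implementations. Below is a variant without optimisations.

*Encoding the memory model.* Let $L$ be a sort with $\mathrm{bound}(\varphi)$ elements. We use a constant for each variable, an array $h_{\mathsf f}$ for each field, and set symbols $D,D_{\mathbb S},D_{\mathbb D},D_{\mathbb N}$, subject to
$$\mathcal A\triangleq D=D_{\mathbb S}\uplus D_{\mathbb D}\uplus D_{\mathbb N}\ \land\ \mathsf{nil}\notin D.$$
Unlike in [4], the sets $D_S$ are not fixed in advance. A model of $\mathcal A$ *encodes* a stack, given by the constants, and a heap, whose $S$-cells are the elements of $D_S$ with field values read from the arrays.

*Translation of SL to SMT.* Segments are expressed by
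$$\mathrm{seg}_{\mathsf f}(u,v,F)\triangleq v\notin F\land\bigvee_{0\le k<|L|}\bigl(h_{\mathsf f}^k[u]=v\land F=\{h_{\mathsf f}^i[u]\mid 0\le i<k\}\bigr).$$
With $\bowtie$ ranging over $=,\ne$ and $\diamond$ over $\land,\lor,\land\neg$, define
$$\begin{aligned}
\mathsf T(x\bowtie y,F)\triangleq{}&x\bowtie y\land F=\emptyset,\\
\mathsf T(x^S\mapsto\langle\mathsf f_i{:}\,y_i\rangle_i,F)\triangleq{}&F=\{x\}\land x\in D_S\land\textstyle\bigwedge_i h_{\mathsf f_i}[x]=y_i,\\
\mathsf T(\mathsf{sls}(x,y),F)\triangleq{}&\mathrm{seg}_{\mathsf n}(x,y,F)\land F\subseteq D_{\mathbb S},\\
\mathsf T(\mathsf{dls}(x,y,x',y'),F)\triangleq{}&(x=y\land x'=y'\land F=\emptyset)\ \lor\\
&\bigl(\mathrm{seg}_{\mathsf n}(x,y,F)\land x'\in F\subseteq D_{\mathbb D}\land h_{\mathsf n}[x']=y\land x'\ne y'\\
&\ \land h_{\mathsf p}[x]=y'\land\forall\ell\in F\setminus\{x'\}.\ h_{\mathsf p}[h_{\mathsf n}[\ell]]=\ell\bigr),\\
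\mathsf T(\mathsf{nls}(x,y,z),F)\triangleq{}&\exists G,(I_\ell)_{\ell\in L}.\ \mathrm{seg}_{\mathsf t}(x,y,G)\land G\subseteq D_{\mathbb N}\land F=G\uplus\textstyle\biguplus_\ell I_\ell\\
&\land\textstyle\bigwedge_\ell\bigl(\text{if }\ell\in G\text{ then }\mathrm{seg}_{\mathsf n}(h_{\mathsf n}[\ell],z,I_\ell)\land I_\ell\subseteq D_{\mathbb S}\text{ else }I_\ell=\emptyset\bigr),\\
\mathsf T(\psi_1\diamond\psi_2,F)\triangleq{}&\mathsf T(\psi_1,F)\diamond\mathsf T(\psi_2,F),\\
\mathsf T(\psi_1*\psi_2,F)\triangleq{}&\exists F_1,F_2.\ F=F_1\uplus F_2\land\mathsf T(\psi_1,F_1)\land\mathsf T(\psi_2,F_2).
\end{aligned}$$
All quantifiers range over finite domains.

**Theorem 3 (Translation correctness).** *A BSL formula $\varphi$ is satisfiable exactly when $\mathcal A\land\mathsf T(\varphi,D)$ is. Every model of the latter encodes a model of $\varphi$.*

## 6 Conclusions and Future Work

The small-model property of BSL follows from the precision of its atoms and three local shortcuts, and the resulting bound is exact. Lemma 1 uses nothing about lists except precision, so it applies to other precise predicates as well. The footprint enumeration and the path bounds of [4] are not treated here. The path bounds are derived from the location bound and should be re-examined in view of Theorem 2.

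## A Proof of Small-Model Property

*Proof (Lemma 1).* The first claim follows by induction on the formula. For $*$, join the two tilings. For a boolean connective, use the tiling of an operand that holds, which for a guarded negation is the guard.

For the second claim, note that every atom is *precise*: at most one sub-heap of a given heap satisfies it. For lists, this is because a segment is determined by its endpoints. Hence every symbolic heap is precise too.

We argue by induction on the formula, for all equivalent pairs of heaps at once. Atoms are symbolic heaps, and the boolean cases are immediate. Let $h\equiv h'$ and $h=h_1\uplus h_2$ with $h_i\models\psi_i$. Choose symbolic heaps $\sigma_i$ with $h_i\models\sigma_i$. Then $h'\models\sigma_1*\sigma_2$, say $h'=h_1'\uplus h_2'$ with $h_i'\models\sigma_i$. Since $\sigma_2$ is precise, every symbolic heap $\tau$ satisfies
$$h_1\models\tau\iff h\models\tau*\sigma_2\iff h'\models\tau*\sigma_2\iff h_1'\models\tau .$$
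Thus $h_1\equiv h_1'$, and likewise $h_2\equiv h_2'$. By induction, $h_i'\models\psi_i$, so $h'\models\psi_1*\psi_2$. The converse is symmetric. ∎

By (S), (D), and (N), the following facts hold in every tiling of every heap.

- **(F1)** Each field value is named or is a cell of the same tile.
- **(F2)** Roots, sinks, and inner sinks of $\mathsf{sls}$ and $\mathsf{nls}$ tiles are marked. An $\mathbb S$- or $\mathbb N$-cell that is not exposed cannot be a pointer tile, so it lies in an $\mathsf{sls}$ or $\mathsf{nls}$ tile.
- **(F3)** The first and last cell of a tile of $\mathbb D$-cells are named, as is the $\mathsf n$-value of the last cell. So if $u\leftrightarrow v$ and one of $u,v$ is anonymous, then $v$ directly follows $u$ in a $\mathsf{dls}$ tile.

*Proof (Lemma 2).* Let $h$ be minimal. In each part, we construct a heap $h'$ with fewer cells and transfer tilings between $h$ and $h'$. A transfer changes one tile and keeps all atoms. If every tiling transfers in both directions, then $h\equiv h'$, which contradicts minimality.

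**1.** Let $\ell=u.\mathsf n$ be anonymous, and suppose that $u$ is unmarked or $u.\mathsf t$ is anonymous. By (F2), in every tiling of $h$, the location $\ell$ is an $\mathbb S$-cell directly after $u$ in an $\mathsf{sls}$ or $\mathsf{nls}$ tile. Obtain $h'$ by deleting $\ell$ and setting $u.\mathsf n:=\ell.\mathsf n$. The shortened tile satisfies the same atom.

Conversely, $u$ is not exposed in $h'$, so every tiling of $h'$ puts it in an $\mathsf{sls}$ or $\mathsf{nls}$ tile. Being anonymous, $\ell$ is neither a sink nor an inner sink. Reinserting it after $u$ therefore preserves the atom.

**2.** Suppose that $\ell_0$ is not exposed. By (F2), every tiling of $h$ puts $\ell_0$ on the spine of an $\mathsf{nls}$ tile. The unmarked cells $\ell_1,\ell_2$ are not its sink, so they are the next two spine cells.

The inner sink $z$ of this tile is the same in all tilings. Indeed, suppose that two tilings have inner sinks $z\ne z'$. The $\mathsf n$-orbit of each of $\ell_0.\mathsf n$, $\ell_1.\mathsf n$, $\ell_2.\mathsf n$ then meets both. Two of the three orbits meet the same one first, say $z$. So $z$ lies in two inner lists leading to $z'$, contrary to their disjointness.

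Hence the sub-heap $B$ formed by $\ell_0,\ell_1,\ell_2$ and their inner lists does not depend on the tiling. Take a fresh anonymous location $f$, and obtain $h'$ by replacing $B$ with
$$B'=\{\ell_0\mapsto\langle\mathsf n{:}\,z,\mathsf t{:}\,f\rangle,\ f\mapsto\langle\mathsf n{:}\,z,\mathsf t{:}\,\ell_2.\mathsf t\rangle\}.$$
By (N), every tiling of $h$ transfers to $h'$.

Conversely, since $f$ is anonymous, $\ell_0$ and $f$ are consecutive spine cells in every tiling of $h'$. The inner sink of their tile is $z$, as otherwise both of their inner lists would contain $z$. The sink differs from the unmarked cells $\ell_1,\ell_2$. Replacing $B'$ with $B$ therefore preserves the atom.

**3.** Each of the pairs $(u,\ell)$, $(\ell,v)$, and $(u,v)$ contains an anonymous cell. By (F3), the cells $u,\ell,v$ are consecutive in a $\mathsf{dls}$ tile in every tiling of $h$. Obtain $h'$ by deleting $\ell$ and setting $u.\mathsf n:=v$ and $v.\mathsf p:=u$. By (D), every tiling of $h$ transfers to $h'$.

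Conversely, by (F3), $v$ directly follows $u$ in a $\mathsf{dls}$ tile in every tiling of $h'$. By (D), reinserting $\ell$ preserves the atom unless $\ell$ is its sink. By minimality, this exception occurs for some tiling of $h'$. So $\ell$ is named, and $e.\mathsf n=\ell$ for the last cell $e$ of that tile.

The cell $e$ is $v$ or comes after $v$. Hence $e\ne u$, and in $h$, too, $e$ lies in the chain of $\ell$ and has $e.\mathsf n=\ell$. Since $\ell.\mathsf p=u\ne e$, the chain ends at $e$. ∎

*Proof (Theorem 1).* Take a model of $\varphi$, restrict its stack to $\mathrm{vars}(\varphi)$, and replace its heap by an equivalent heap $h$ with as few cells as possible. By Lemma 1, $h$ satisfies $\varphi$ and is minimal. Fix a tiling of $h$ by atoms of $\varphi$. By (F1), every anonymous location in $\mathrm{locs}(s,h)$ is a cell, so we count the anonymous cells.

*Singly-linked and nested lists.* An anonymous $\mathbb S$- or $\mathbb N$-cell $\ell$ is not the root of its tile. It thus has a predecessor $u$ there, with $u.\mathsf n=\ell$ or $u.\mathsf t=\ell$, respectively.

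- If $u$ is marked, charge $\ell$ to $u$.
- Otherwise, $\ell$ is an $\mathbb N$-cell by Lemma 2(1). The unmarked cell $u$ is not the root, so it has a spine predecessor $g$. By Lemma 2(2), $g$ is exposed. Charge $\ell$ to $g$.

By Lemma 2(1), an $\mathbb S$- or $\mathbb N$-cell has at most one anonymous field value, so it receives at most one charge of the first kind. An exposed cell $g$ receives no charge of the first kind, and at most one of the second, from $g.\mathsf t.\mathsf t$. Hence there are at most as many anonymous $\mathbb S$- and $\mathbb N$-cells as marked ones.

*Doubly-linked lists.* Consider a chain with $k$ anonymous and $m$ named cells. We claim that $k\le\frac35m$. Each anonymous cell has two neighbours by (F3), and both are named by Lemma 2(3). By the same lemma, a named cell has at most one anonymous neighbour, with the possible exception of $\ell=e.\mathsf n$, where $e$ ends the chain. Without an exception, $2k\le m$ and the claim holds.

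With an exception, $2k\le m+1$. By (F3), the tile of $\ell$ contains both of its neighbours, and hence three distinct named cells: its first cell, $\ell$, and its last cell. The cell $e$ is last in its own tile, so it is named. It is not in the tile of $\ell$, since that tile would then contain its sink $e.\mathsf n$. Thus $m\ge4$. For $m=4$ we get $k\le2\le\frac35m$, and for $m\ge5$ we get $k\le\frac{m+1}2\le\frac35m$.

*Summation.* Give each named location other than nil the cost $2$ if it is a marked $\mathbb S$- or $\mathbb N$-cell, $\frac85$ if it is a $\mathbb D$-cell, and $1$ otherwise. By the two counts, $|\mathrm{locs}(s,h)|$ is at most one plus the total cost. Choose for each such location a variable naming it, of sort $\mathbb S$ or $\mathbb N$ whenever the location is marked. The chosen variables are distinct, so the total cost is at most $2m_{\mathbb S}+2m_{\mathbb N}+\frac85m_{\mathbb D}$. Rounding down gives the bound.

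If $\varphi$ has no $\mathsf{dls}$ atom, the tiling has no anonymous $\mathbb D$-cell, and the cost $\frac85$ can be lowered to $1$. If $m_{\mathbb D}\le4$, then $\lfloor\frac85m_{\mathbb D}\rfloor=\lfloor\frac32m_{\mathbb D}\rfloor$. In both cases, (1) follows. ∎

*The strict reading.* Under this reading, the reinsertion in Lemma 2(3) can also fail because $\ell=y'$. By the mirror argument, $\ell$ is then named and is the $\mathsf p$-value of the first cell of its chain. A chain therefore has at most two exceptional cells. With at most one, the count above or its mirror image applies.

With two, $2k\le m+2$. If they lie in different tiles, each of these tiles has at least three named cells. If they share a tile, it has at least four named cells and contains neither of the two named ends of the chain. Either way $m\ge6$, so $k\le\frac23m$. The summation then gives the bound with $\frac53$ in place of $\frac85$.

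## B Proof of Optimality

*Proof (Theorem 2).* In the model (2), the first five cells satisfy $\lambda$, because $a.\mathsf n\ne w$ and $b.\mathsf p\ne w$. The last three satisfy $\mathsf{dls}_{\ge3}(c,w,d,b)$. The whole heap allocates $w$, so it does not satisfy $\mathsf{dls}(a,w,d,\mathsf{nil})$. Thus $\chi$ is satisfiable.

Now consider any model of $\chi$, with heap $h_1\uplus h_2$, where $h_1\models\lambda$ and $h_2\models\mathsf{dls}_{\ge3}(c,w,d,b)$. Then $h_2$ has at least three cells, none of which is $w$. If $w\notin\mathrm{dom}(h_1)$, the two lists concatenate to a model of $\mathsf{dls}(a,w,d,\mathsf{nil})$, which $\chi$ forbids. This includes the case of empty $h_1$, in which $a=c$ and $b=\mathsf{nil}$.

So $h_1$ is a list $a=\ell_1,\dots,\ell_k=b$ with $w=\ell_i$ for some $i$. The disequalities in $\lambda$ exclude $i=1$ and $i=k$. Its two negated disjuncts exclude $i=2$ and $i=k-1$. Hence $k\ge5$, and the model has at least eight cells besides the location nil. The argument applies unchanged under the strict reading.

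For the general claim, write $m_{\mathbb D}=5q+2r+\varepsilon$ with $0\le2r+\varepsilon\le4$ and $\varepsilon\in\{0,1\}$. Let $\varphi$ be the separating conjunction of $\mathsf{nil}=\mathsf{nil}$ and the following formulae, with fresh variables in each copy.

| Formula | Copies | Cells required per copy |
|---|---|---|
| $\mathsf{sls}_{\ge2}(x,\mathsf{nil})$ | $m_{\mathbb S}$ | 2 |
| $\mathsf{nls}_{\ge2}(x,\mathsf{nil},\mathsf{nil})$ | $m_{\mathbb N}$ | 2 |
| $\chi$ | $q$ | 8 |
| $\mathsf{dls}_{\ge3}(x,\mathsf{nil},x',\mathsf{nil})$ | $r$ | 3 |
| $x^{\mathbb D}\mapsto\langle\mathsf{nil},\mathsf{nil}\rangle$ | $\varepsilon$ | 1 |

Models of the copies that share only nil combine into a model of $\varphi$. Every model of $\varphi$ has at least $1+2m_{\mathbb S}+2m_{\mathbb N}+8q+3r+\varepsilon$ locations. For $j=2r+\varepsilon=0,1,2,3,4$, both $3r+\varepsilon$ and $\lfloor\frac85j\rfloor$ take the values $0,1,3,4,6$. This number of locations is therefore $\mathrm{bound}(\varphi)$. ∎

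## C Translation Correctness

*Proof (Theorem 3).* Let $\mathcal M\models\mathcal A$ encode $(s,h)$. By induction on $\psi$, for every $F\subseteq\mathrm{dom}(h)$,
$$\mathcal M\models\mathsf T(\psi,F)\iff(s,h|_F)\models\psi .$$
The cases of pure atoms, pointers, and connectives restate their semantics. A segment consists of distinct elements and omits its endpoint, so it has fewer than $|L|$ elements. Hence $\mathrm{seg}_{\mathsf f}(u,v,F)$ says exactly that $F$ is the set of elements of the $\mathsf f$-segment from $u$ to $v$. The list cases now restate (S), (D), and (N). In (D), the conditions $x'\in F$ and $h_{\mathsf n}[x']=y$ identify $x'$ as the last cell.

Taking $F=D$ shows that every model of the translation encodes a model of $\varphi$. Conversely, a satisfiable $\varphi$ has a model with at most $|L|$ locations by Theorem 1. That model has a tiling, so each of its cells is an $\mathbb S$-, $\mathbb D$-, or $\mathbb N$-cell. After renaming its locations into $L$, it is encoded by some $\mathcal M\models\mathcal A$. The equivalence above gives $\mathcal M\models\mathsf T(\varphi,D)$. ∎
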